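# The Number of Features Needed in Distributed Multiple Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu and Huang showed that one empirical mean per node attains the optimal error exponent in distributed testing of two hypotheses. For $M$ hypotheses, both their local analysis and classical sufficiency suggest $M-1$ means. We prove that the correct number is $\binom M2$. For almost every problem, attaining all pairwise exponents requires exactly $\min\{|\mathcal X_k|-1,\binom M2\}$ features at node $k$. With fewer than $\binom M2$, no positive fraction of the Bayesian exponent can be guaranteed, even by nonlinear encoders. For a list of $L$ guesses the threshold is $L\binom M{L+1}$, which can be exponential in $M$. With feedback, Turán numbers determine exactly which feature budgets suffice. As a consequence, softmax features retain at most a fraction $2/M$ of the weighted exponent in the worst case, whereas one-versus-one training with an exponential loss is optimal.**

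## I. Introduction

When one observer tests $M$ hypotheses, $M-1$ log-likelihood ratios form a sufficient statistic. The same count is built into multiclass classifiers, whose decisions depend on $M-1$ score differences.

For data split among several nodes, Xu and Huang [1] proved that the count remains correct when $M=2$: one scalar feature per node is as good as the node's entire empirical distribution. For larger $M$ they considered hypotheses close to a common distribution. There, a weighted sum of pairwise exponents is proportional, to leading order, to the H-score, which $M-1$ features per node can maximize. We ask how many features are needed without this approximation, in both of their settings.

**Hypothesis testing setup:** Each of $K$ nodes sees one coordinate of $n$ i.i.d. samples and reports the empirical means of $d_k$ features. A central machine guesses which of $M$ distributions produced the samples. We seek the smallest $d_k$ for which the error exponent is the same as with complete marginal empirical distributions.

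**Machine learning setup:** The $M$ distributions are class-conditional laws, and the features come from training a classifier. We ask how much of the optimal exponent these features retain.

Our results are as follows, with $N=\binom M2$. First, for all alphabets and almost all distributions, the optimal weighted exponent requires exactly $\min\{|\mathcal X_k|-1,N\}$ features at node $k$ (Theorem 1). A second node observing a single bit is already enough to raise the count from $M-1$ to $N$. Second, $N$ is a sharp worst-case threshold for the Bayesian exponent: $N$ features attain all of it, and $N-1$ guarantee no positive fraction. For lists of size $L$ the threshold is $L\binom M{L+1}$ (Theorem 2). Third, $d\le N$ features guarantee exactly the fraction $d/N$ of the uniformly weighted exponent (Proposition 1). Finally, we determine all sufficient budgets when features are requested in $r$ rounds (Theorem 3). For fixed $r$, the number needed is $\Theta(M^{1+1/(2^r-1)})$.

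**Related Works:** Exponents of binary tests based on marginal types were studied by Han and Kobayashi [2]. Optimal scalar features were found by Watanabe [3] for two nodes and in [1], [4] for $K$ nodes. The multiclass optimality results of this line that we know of are local [1], [5] or concern mean-square error [6]. Feature counts for centralized universal tests are considered in [7], and the number of real messages needed for distributed computation and data fusion in [8], [9]. Geometrically, our problem is to keep convex sets disjoint under projection, which [10] studies for random projections. All-pairs classifiers are known to be more expressive than classifiers with $M$ linear scores [11]. That is a comparison of decision rules, whereas our lower bounds hold for every decision rule.

Several of our tools are borrowed. The duality between exponential loss and divergence minimization is familiar from boosting [12], and the Borsuk–Ulam theorem is a standard obstruction to continuous encoding [13]. The group tournament and the use of Turán's theorem come from Valiant's analysis of parallel maximum finding [14]. Gopi et al. [15] applied such tournaments to hypothesis selection and proved lower bounds for finding the sink of a tournament. Those lower bounds assume that each query is a comparison. Ours allow arbitrary features, by means of a maximum-volume basis as in [16] and a new family of distributions.

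## II. Problem Formulation and Preliminaries

### A. Encoders

Let $K,M\ge2$, and let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$, where each $\mathcal X_k$ is finite and has at least two letters. An *instance* is a tuple $(P_1,\dots,P_M)$ of strictly positive distributions on $\mathcal X$. Hypothesis $i$ has prior probability $\pi_i>0$, and under it the $n$ samples are i.i.d. with law $P_i$.

Node $k$ computes the type $\hat P_k$ of its coordinate and sends $\varphi_k(\hat P_k)\in\mathbb R^{d_k}$. The *encoder* $\varphi_k$ is a Lipschitz map that does not depend on $n$. The case of main interest is $\varphi_k(R)=\mathbb E_R[f_k]$ for *features* $f_k:\mathcal X_k\to\mathbb R^{d_k}$, and we then write $f$ in place of $\varphi$.

Counting real numbers requires a convention on precision, because the exact mean of one feature with rationally independent values determines the whole type. We assume that each transmitted coordinate is received with independent additive $\mathcal N(0,n^{-2})$ noise. This is the order of the influence of a single sample.

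### B. Error Exponents

For a distribution $Q$ on $\mathcal X$ with marginals $[Q]_k$, put $\varphi(Q)=(\varphi_k([Q]_k))_{k\le K}$. For $T\subseteq[M]$, define

$$E_T(\varphi)=\min\Big\{\max_{i\in T}D(Q_i\|P_i):\ \varphi(Q_i)\text{ is the same for all }i\in T\Big\}.\tag{1}$$

Let $E_T^*$ be the value when the nodes send their types, so that the $Q_i$ must have the same marginals. Then $E_T(\varphi)\le E_T^*$. For $1\le L<M$, let

$$J_L(\varphi)=\min_{|T|=L+1}E_T(\varphi),\qquad J_L^*=\min_{|T|=L+1}E_T^*.$$

We use two facts from the method of types [17, Ch. 11]. Under $P_i$, the joint type $\hat P$ satisfies $D(\hat P\|P_i)>t$ with probability at most $e^{-nt+o(n)}$. Also, for every $Q$ there is a type $Q'$ such that

$$\|Q'-Q\|_1\le|\mathcal X|/n,\qquad \mathbb P_i\{\hat P=Q'\}\ge e^{-nD(Q\|P_i)-o(n)},\tag{2}$$

where $o(n)$ is uniform in $Q$.

*Lemma 1:* The least probability that a list of at most $L$ hypotheses misses the true one is $e^{-nJ_L(\varphi)+o(n)}$.

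*Proof:* Let $0<t<J_L(\varphi)$. No $L+1$ of the compact sets $\varphi(\{Q:D(Q\|P_i)\le t\})$ have a common point. The same holds for their $\delta$-neighborhoods when $\delta$ is small. List every $i$ whose neighborhood contains the received vector. An error under $P_i$ requires either $D(\hat P\|P_i)>t$ or noise of size at least $\delta$, and the latter has probability $e^{-\Omega(n^2)}$.

Conversely, take $T$ and $(Q_i)_{i\in T}$ attaining $J_L(\varphi)$. Let $v$ be the common value of $\varphi(Q_i)$ and let $d=\sum_kd_k$. By (2) and the Lipschitz property, under each $i\in T$ the received vector has density at least $n^de^{-nJ_L(\varphi)-o(n)}$ on the cube $\|y-v\|_\infty\le1/n$. At each point of this cube the list omits some member of $T$. Integration gives the bound. ∎

Thus $E^*=J_1^*$ is the optimal Bayesian exponent, and $E_{ij}=E_{\{i,j\}}$ is the exponent for testing $i$ against $j$. The weighted exponent of [1] and its optimum are

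$$\bar E(\varphi)=\sum_{i\ne j}\pi_i\pi_jE_{ij}(\varphi),\qquad \bar E^*=\sum_{i\ne j}\pi_i\pi_jE^*_{ij}.$$

*Notations:* Throughout, $N=\binom M2$. We write $\mathcal F$ for the space of additive functions $h(x)=\sum_kh_k(x_k)$ on $\mathcal X$. The summands $h_k$ are unique up to constants. Sums without an index run over $\mathcal X$, and $U$ denotes the law of a fair bit.

## III. Distributed Hypothesis Testing

### A. Optimal Features and Their Typical Dimension

For a pair $i\neq j$, consider the exponential loss

$$\Lambda_{ij}(s,h)=(1-s)\,\mathbb E_{P_i}\big[e^{-sh}\big]+s\,\mathbb E_{P_j}\big[e^{(1-s)h}\big],\qquad s\in(0,1),\ h\in\mathcal F.\tag{3}$$

Put $A=P_ie^{-sh}$ and $A'=P_je^{(1-s)h}$. Differentiation shows that $(s,h)$ is stationary exactly when

$$\sum(A-A')v=0\ \text{ for all }v\in\mathcal F,\qquad \sum Ah=0.\tag{4}$$

The first condition says that $A$ and $A'$ have the same marginals. Up to normalization, these are the equations of [1, Theorem 1] and [3, Theorem 4]. We also need their nondegeneracy and the necessity of the resulting feature.

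*Lemma 2:* Suppose that $P_i$ and $P_j$ differ in some marginal.

1. System (4) has a unique solution $(s_{ij},h_{ij})$. It minimizes $\Lambda_{ij}$, and at this solution $\sum A=\sum A'=e^{-E^*_{ij}}$.
2. The Jacobian of (4) is nonsingular at the solution. Hence the solution is real analytic in $(P_i,P_j)$.
3. Features $f$ satisfy $E_{ij}(f)=E_{ij}^*$ if and only if $h_{ij}$ lies in the span of the constant function and the coordinates of $f_1,\dots,f_K$.

*Proof:* We have $\Lambda_{ij}(s,0)=1$, and the gradient in $h$ is nonzero there, so $\inf\Lambda_{ij}<1$. Let $p$ be the smallest entry of $P_i$ and $P_j$. By concavity of the logarithm,

$$\log\Lambda_{ij}\ge(1-s)(-s\max h)+s\big(\log p+(1-s)\max h\big)=s\log p.$$

Using $\min h$ instead gives $\log\Lambda_{ij}\ge(1-s)\log p$. On a sublevel set below $1$, the parameter $s$ is therefore bounded away from $0$ and $1$, and then (3) bounds $h$. So a minimizer exists.

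Take any solution of (4). Let $Z=\sum A=\sum A'$, $Q_*=A/Z$ and $Q_*'=A'/Z$. For all distributions $Q,Q'$,

$$\begin{aligned}D(Q\|P_i)&=D(Q\|Q_*)-s\,\mathbb E_Q[h]-\log Z,\\ D(Q'\|P_j)&=D(Q'\|Q'_*)+(1-s)\,\mathbb E_{Q'}[h]-\log Z.\end{aligned}\tag{5}$$

At $(Q_*,Q'_*)$ both divergences equal $-\log Z$. Whenever $\mathbb E_Q[h]=\mathbb E_{Q'}[h]$, averaging (5) gives

$$\max\{D(Q\|P_i),D(Q'\|P_j)\}\ge-\log Z+(1-s)D(Q\|Q_*)+sD(Q'\|Q_*').\tag{6}$$

Hence $E_{ij}^*=-\log Z$, and $(Q_*,Q_*')$ is the unique pair attaining it. This determines $sh$ and $(1-s)h$. Since $h\ne0$, it determines $(s,h)$, which proves part 1.

Let $(\sigma,u)\in\mathbb R\times\mathcal F$ be in the kernel of the Jacobian. Put $\alpha=\sigma h+su$ and $\alpha'=-\sigma h+(1-s)u$. The linearized equations are

$$\sum(A\alpha+A'\alpha')v=0\ \text{ for all }v\in\mathcal F,\qquad \sum Au=\sum A\alpha h.$$

Taking $v=1$ and using the equal marginals gives $\sum Au=0$, so $\sum A\alpha h=0$. Taking $v=h$ then gives $\sum A'\alpha'h=0$. Finally, take $v=u=(\alpha-\sigma h)/s=(\alpha'+\sigma h)/(1-s)$ to obtain

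$$\frac1s\sum A\alpha^2+\frac1{1-s}\sum A'\alpha'^2=0.$$

Thus $\alpha=\alpha'=0$, so $u=0$ and $\sigma=0$. The analytic implicit function theorem completes part 2.

If $h$ lies in the stated span, (6) gives $E_{ij}(f)\ge E^*_{ij}$. Otherwise, choose $\nu\in\mathbb R^{\mathcal X}$ orthogonal to that span with $\sum\nu h>0$. For small $\theta>0$, the distributions $Q_*+\theta\nu$ and $Q'_*-\theta\nu$ have the same feature means. By (5), both divergences have negative derivative at $\theta=0$. Hence $E_{ij}(f)<E^*_{ij}$. ∎

By symmetry, $h_{ji}=-h_{ij}$ and $s_{ji}=1-s_{ij}$. If $P_i$ and $P_j$ are product distributions, then $h=\log(P_i/P_j)$ is additive and gives $A=A'$, and the intermediate value theorem supplies $s$ with $\sum Ah=0$. For conditionally independent nodes we therefore have $h_{ij}=\log P_i-\log P_j$, and $M-1$ features per node suffice. For typical instances, the relations among the $h_{ij}$ that make this possible disappear.

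**Theorem 1:** Fix $K,M\ge2$ and the alphabets. On an open set of instances of full Lebesgue measure, features of dimensions $d_1,\dots,d_K$ with $\bar E(f)=\bar E^*$ exist if and only if

$$d_k\ge\min\Big\{|\mathcal X_k|-1,\binom M2\Big\}\quad\text{for every }k.$$

*Proof:* Let $\Omega$ be the set of instances in which every two hypotheses differ in some marginal. It is obtained from an open convex set by removing finitely many affine subspaces of codimension $\sum_k(|\mathcal X_k|-1)\ge2$. So $\Omega$ is open, connected and of full measure. A real analytic function on $\Omega$ that is nonzero somewhere is therefore nonzero almost everywhere.

Attaining $\bar E^*$ means attaining every $E^*_{ij}$. By Lemma 2, this is possible exactly when $d_k\ge d_k^*$ for all $k$, where $d_k^*$ is the dimension, modulo constants, of the span of the $k$-th summands of the $h_{ij}$. Clearly $d_k^*\le\min\{|\mathcal X_k|-1,N\}$. Since $d_k^*$ is the rank of an analytic matrix, it equals its maximum on an open set of full measure. It suffices to take $k=1$ and find one instance attaining the bound.

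Write a letter of $\mathcal X$ as $(x,y)$, with $x\in\mathcal X_1$ and $y\in\mathcal Y=\mathcal X_2\times\dots\times\mathcal X_K$. Fix $y_0\in\mathcal Y$ and write

$$h_{ij}(x,y)=u_{ij}(x)+v_{ij}(y),\qquad v_{ij}(y_0)=0,\qquad c_{ij}=e^{-s_{ij}v_{ij}}\in\mathbb R^{\mathcal Y}.$$

For positive vectors $w_1,\dots,w_M\in\mathbb R^{\mathcal Y}$, define

$$\Psi(w)=\big(\log\langle w_i,c_{ij}\rangle-\log\langle w_j,c_{ji}\rangle\big)_{i<j}\in\mathbb R^N.$$

Equality of the first marginals in (4) reads

$$(u_{ij}(x))_{i<j}=\Psi\big(P_1(x,\cdot),\dots,P_M(x,\cdot)\big).\tag{7}$$

The number $d_1^*$ is the dimension of the affine hull of these $|\mathcal X_1|$ points.

*Step 1: For almost every instance, $c_{ij}\ne c_{il}$ for all distinct $i,j,l$.* By analyticity, one example for each triple is enough. Take a product instance in $\Omega$ in which the $\mathcal Y$-marginal of $P_i$ equals that of $P_j$ and differs from that of $P_l$. Then $v_{ij}=0$ and $v_{il}\ne0$.

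*Step 2: For such an instance, the image of $\Psi$ lies in no affine hyperplane.* Suppose that $\sum_{i<j}\lambda_{ij}\Psi_{ij}$ is constant, and set $\lambda_{ji}=-\lambda_{ij}$. Differentiating in $w_i(y_0)$ gives $\sum_{j\ne i}\lambda_{ij}/\langle w_i,c_{ij}\rangle=0$. After clearing denominators, this is a polynomial identity on all of $\mathbb R^{\mathcal Y}$. The vectors $c_{ij}$, $j\ne i$, are distinct and equal $1$ at $y_0$, so no two are proportional. Evaluating at a vector orthogonal to $c_{ij}$ and to no other $c_{il}$ gives $\lambda_{ij}=0$.

*Step 3: Induction on $|\mathcal X_1|$.* For $|\mathcal X_1|=2$, a product instance with distinct first marginals has $d_1^*=1$. Suppose that the bound is attained for $\mathcal X_1$. It is then attained almost everywhere, so we may take an instance that also satisfies Step 1. If the affine hull of the points (7) is a proper subset of $\mathbb R^N$, use Step 2 to choose $w$ with $\Psi(w)$ outside it. Otherwise choose any positive $w$. Add a letter $x_*$ and, for small $\theta>0$, set

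$$P_i^\theta(x_*,y)=\theta w_i(y),\qquad P_i^\theta(x,y)=(1-\theta\|w_i\|_1)P_i(x,y)\quad(x\in\mathcal X_1).$$

Every two hypotheses still differ in some marginal. In system (4) for the pair $i,j$, the marginal equation at $x_*$ is solved by

$$u(x_*)=\log\langle w_i,e^{-sv}\rangle-\log\langle w_j,e^{(1-s)v}\rangle.$$

After this substitution, the remaining equations involve only the old unknowns, are analytic in $\theta$, and reduce to the old system at $\theta=0$. By Lemma 2(2), they have a solution tending to $(s_{ij},h_{ij})$ as $\theta\to0$. By Lemma 2(1), this gives the solution for $P^\theta$. The points (7) of the new instance therefore converge to the old points together with $\Psi(w)$. Affine independence is an open condition, so the induction is complete. ∎

*Remark 1:* The instances in Theorem 1 are dense, so they occur arbitrarily close to any reference distribution. This is consistent with the local results of [1], which concern only the leading term of the exponent.

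### B. A Sharp Threshold in the Worst Case

Theorem 1 concerns exact attainment of all pairwise exponents by empirical means. One might hope to use fewer dimensions by considering only the overall error, accepting a constant-factor loss, or using nonlinear encoders. The next theorem shows that these relaxations, even together, do not help in the worst case.

**Theorem 2:** Let $1\le L<M$, $N_L=L\binom M{L+1}$ and $\kappa=\big[2(L+1)\binom M{L+1}\big]^{-1}$.

1. For every instance, there are features with $d_1=\dots=d_K=N_L$ and $J_L(f)=J_L^*$.
2. For every $\eta>0$, there is an instance with $J_L^*\ge\kappa$ on which all encoders with $d_1<N_L$ have $J_L(\varphi)\le\eta$, whatever $d_2,\dots,d_K$ may be.

We first construct the instances. Let $q=L+1$ and $B=\binom Mq$. Below, $T$ ranges over the $q$-subsets of $[M]$. Let $\Delta$ be the set of arrays $a=(a_{T,i})_{i\in T}$ in which each $a_T$ is a probability vector on $T$. Its dimension is $N_L$.

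*Lemma 3:* For all $\gamma\in(0,1)$ and $\eta>0$, there are an instance with $\mathcal X_1=\mathcal X_2$ and an affine map $R$ from $\Delta$ to the distributions on $\mathcal X_1$ with the following properties.

1. The exponents $E_T^*$ are all equal and are at least $\kappa$.
2. Let $i\in[M]$ and $a,b\in\Delta$. Suppose that all entries of $b$ are at least $\gamma$ and that $a_{T,i}\ge b_{T,i}+\gamma$ for every $T\ni i$. Then some $Q$ with marginals $(R(a),R(b),U,\dots,U)$ has $D(Q\|P_i)\le\eta$.

*Proof:* Nodes $3,\dots,K$ observe independent fair bits under every hypothesis, and we omit them. Choose $\beta\in(0,\frac12]$ with $\beta\log q^2\le\eta/2$. Then choose $m\ge2$ so large that

$$\mu=\frac{1-\beta}{\binom q2(m-1)}\quad\text{satisfies}\quad L\mu\le\beta\gamma.$$

For each $T$, take a complete graph on *corners* $v_{T,j}$, $j\in T$, and subdivide every edge into $m$ segments by adding $m-1$ *interior points*. Call the resulting vertex set block $T$. The alphabet $\mathcal X_1=\mathcal X_2$ is the disjoint union of the blocks. Within a block we write $v_j$ for $v_{T,j}$.

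Define a distribution $W_{T,i}$ on pairs $(x_1,x_2)$ of points of block $T$.

- If $i\notin T$, put mass $\mu$ on $(x,x)$ for each interior point $x$. Spread the remaining mass $\beta$ uniformly over the $q^2$ pairs of corners.
- If $i\in T$, put mass $\mu$ on each adjacent pair $(x_1,x_2)$ along the $L$ subdivided edges at $v_i$, ordered so that $x_1$ is nearer to $v_i$. Put mass $\mu$ on $(x,x)$ for each interior point of the other edges. Spread the remaining mass $\beta-L\mu$ uniformly over all pairs of corners except $(v_j,v_i)$, $j\ne i$.

Let $P_i$ be the mixture of $B^{-1}\sum_TW_{T,i}$, with weight $1-\varepsilon$, and the uniform distribution on $\mathcal X_1\times\mathcal X_2$, with a small weight $\varepsilon>0$. Let $R(a)$ give mass $\mu/B$ to every interior point and mass $\beta a_{T,j}/B$ to $v_{T,j}$.

The construction is symmetric under relabeling the hypotheses, so the $E_T^*$ are equal. Fix $T$. For $i\in T$, let

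$$g_i(x)=\max\{m-\operatorname{dist}(x,v_i),0\}-m/q$$

on block $T$, and let $g_i=0$ elsewhere. Put $h_i(x_1,x_2)=g_i(x_1)-g_i(x_2)$. Then $\sum_{i\in T}h_i=0$ and $|h_i|\le m$. Under $W_{T',i}$ with $T'\ne T$, we have $h_i=0$. Under $W_{T,i}$, we have $h_i\ge0$, and $h_i=1$ with probability $Lm\mu\ge1/q$. For small $\varepsilon$, it follows that

$$\mathbb E_{P_i}[e^{-h_i}]\le1-\frac{1-e^{-1}}{qB}+\varepsilon e^m\le1-\kappa.$$

If the $Q_i$, $i\in T$, have the same marginals, then $\sum_{i\in T}\mathbb E_{Q_i}[h_i]=0$, so some term is nonpositive. For that $i$, the variational inequality for divergence gives

$$D(Q_i\|P_i)\ge-\mathbb E_{Q_i}[h_i]-\log\mathbb E_{P_i}[e^{-h_i}]\ge\kappa.$$

This proves part 1.

For part 2, we modify each $W_{T,i}$ only on pairs of corners. If $i\notin T$, replace that part by $\beta\,a_T\otimes b_T$. If $i\in T$, the unmodified part gives mass $\mu$ to each interior point in both marginals. It also gives $L\mu$ to $v_i$ in the first marginal, and $\mu$ to each $v_j$, $j\ne i$, in the second. So we must couple

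$$\alpha=\beta a_T-L\mu\,\mathbf e_i\qquad\text{and}\qquad\alpha'=\beta b_T-\mu\sum_{j\in T\setminus\{i\}}\mathbf e_j,$$

where the $\mathbf e_j$ are unit vectors. Both vectors are nonnegative with total mass $\beta-L\mu$, and $\alpha_i\ge\alpha_i'$. Put mass $\alpha_i'$ on $(v_i,v_i)$ and couple the rest arbitrarily. No excluded pair is used.

In either case we have redistributed a mass of at most $\beta$ that was uniform on at most $q^2$ pairs. The divergence from $W_{T,i}$ is thus at most $\beta\log q^2$. The average $Q$ over the blocks has the required marginals, and for small $\varepsilon$,

$$D(Q\|P_i)\le\beta\log q^2-\log(1-\varepsilon)\le\eta.\qquad∎$$

*Proof of Theorem 2:* Fix $T$ and $i_0\in T$. The problem defining $E_T^*$ is convex, with affine constraints $[Q_i]_k=[Q_{i_0}]_k$. Uniform distributions give a feasible point in the relative interior of its domain. Lagrange multipliers therefore exist [18, Theorem 28.2]. That is, there are functions $g_{i,k}$ on $\mathcal X_k$ such that, for all $(Q_i)_{i\in T}$,

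$$\max_{i\in T}D(Q_i\|P_i)+\sum_{i\in T\setminus\{i_0\}}\sum_{k}\big(\mathbb E_{Q_i}[g_{i,k}]-\mathbb E_{Q_{i_0}}[g_{i,k}]\big)\ge E^*_T.$$

If the features of each node $k$ include these $L$ functions, the double sum vanishes on the feasible set of (1), so $E_T(f)=E_T^*$. Doing this for every $T$ proves part 1.

For part 2, put $\rho=1/(4q)$ and apply Lemma 3 with $\gamma=\rho/q$. Let $c\in\Delta$ have all entries $1/q$. The arrays $w$ with $\sum_{i\in T}w_{T,i}=0$ for all $T$ and $\|w\|_\infty=\rho$ form a centrally symmetric sphere of dimension $N_L-1$. By the Borsuk–Ulam theorem, every continuous map from this sphere to $\mathbb R^{d_1}$ identifies some antipodal pair. So there is such a $w$ with

$$\varphi_1(R(c+w))=\varphi_1(R(c-w)).\tag{8}$$

Choose $T$ with $\|w_T\|_\infty=\rho$. For $i\in T$, choose $a^{(i)}\in\{c+w,c-w\}$ with $a^{(i)}_{T,i}=1/q+|w_{T,i}|$. Define $b\in\Delta$ on block $T$ by

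$$b_{T,i}=\frac1q+|w_{T,i}|-\frac{\|w_T\|_1}{q}.$$

On each block $T'\ne T$, pick $j\in T'\setminus T$, set $b_{T',j}=1/q+2L\rho$, and set the other entries to $1/q-2\rho$.

All entries of $b$ are at least $1/(2q)\ge\gamma$. For $i\in T$, we have $a^{(i)}_{T,i}-b_{T,i}\ge\rho/q$, and $a^{(i)}_{T',i}-b_{T',i}\ge\rho$ for every other $T'\ni i$. Lemma 3 gives $Q_i$ with marginals $(R(a^{(i)}),R(b),U,\dots,U)$ and $D(Q_i\|P_i)\le\eta$. By (8), all $\varphi(Q_i)$ coincide. Hence $J_L(\varphi)\le E_T(\varphi)\le\eta$. ∎

*Remark 2:* For $L=\lfloor M/2\rfloor$, the threshold is $\Theta(\sqrt M\,2^M)$. For conditionally independent nodes, $M-1$ log-likelihood ratios suffice for every $L$. Unlike those in Theorem 1, the instances of Lemma 3 have alphabets that grow as $\eta\to0$.

## IV. Distributed Classification

We now measure how much of the weighted exponent a given number of features retains, and apply the answer to trained classifiers. From here on, $L=1$ and $\kappa=1/(4N)$.

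For $S\subseteq[M]$, let $V_S(\rho)$ be the cube of antisymmetric arrays $(z_{ij})_{i,j\in S}$ with $\|z\|_\infty\le\rho$. In Lemma 3, parametrize $\Delta$ by $a_{\{i,j\},i}=\frac12+z_{ij}$ with $z\in V_{[M]}(\frac12)$, and write $R_z=R(a)$. For $\gamma\le\frac12$, part 2 of that lemma gives

$$z_{ij}\ge\gamma\ \text{ for all }j\ne i\ \Longrightarrow\ \text{some }Q\text{ with marginals }(R_z,R_0,U,\dots,U)\text{ has }D(Q\|P_i)\le\eta.\tag{9}$$

The feature means of node 1 are affine in $z$. The next lemma shows that $d$ affine measurements separate at most $d$ pairs of hypotheses.

*Lemma 4:* Let $\Gamma:V_S(\rho)\to\mathbb R^d$ be affine, and let $\rho'=\rho/(4N)$. There is a graph $G$ on $S$ with at most $d$ edges such that, for every nonempty independent set $S'$ of $G$, some affine map $\zeta:V_{S'}(\rho')\to V_S(\rho)$ satisfies:

1. $\Gamma\circ\zeta$ is constant;
2. $\zeta(w)_{ij}=w_{ij}$ for $i,j\in S'$;
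3. $\zeta(w)_{ij}\ge\rho'$ for $i\in S'$ and $j\in S\setminus S'$.

*Proof:* The columns of the linear part of $\Gamma$ are indexed by pairs in $S$. Among them, choose a basis of the column space that spans a parallelepiped of largest volume. Let $G$ consist of the corresponding pairs. Every column is a combination of the basis columns with coefficients in $[-1,1]$, since otherwise an exchange would increase the volume.

No pair in $S'$ belongs to $G$. Hence each $w\in V_{S'}(\rho')$ extends, linearly in $w$, to a kernel vector $\tilde w$ supported on $G$ and the pairs in $S'$, with $\|\tilde w\|_\infty\le N\rho'=\rho/4$. Let $z^0_{ij}=-z^0_{ji}=\rho/2$ for $i\in S'$ and $j\in S\setminus S'$, with all other entries zero. Then $\zeta(w)=z^0+\tilde w$ has the stated properties. ∎

**Proposition 1:** For the uniform prior and $0\le d\le N$,

$$\inf_{\text{instances with }\bar E^*>0}\ \ \sup_{f:\ d_k\le d\ \forall k}\ \frac{\bar E(f)}{\bar E^*}=\frac dN,$$

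where the infimum also ranges over the alphabets.

*Proof:* By Lemma 2, $d$ features per node can attain the $d$ largest of the $E_{ij}^*$. This gives the lower bound.

For the upper bound, take the instance of Lemma 3 with $\gamma=1/(8N)$. Apply Lemma 4 to $\Gamma(z)=\mathbb E_{R_z}[f_1]$ with $S=[M]$ and $\rho=\frac12$. For a non-edge $S'=\{i,j\}$, the two points $\zeta(w)$ with $w_{ij}=\pm\gamma$ have the same feature means. They satisfy the condition in (9) for $i$ and for $j$, respectively. Hence $E_{ij}(f)\le\eta$ for all but at most $d$ pairs. The $E_{ij}^*$ are equal and at least $\kappa$, so $\bar E(f)/\bar E^*\le d/N+\eta/\kappa$. Let $\eta\to0$. ∎

Consider a classifier that assigns label $i$ the score $b_i+\sum_k g_k(i)^{\mathrm T}f_k(x_k)$, as in softmax regression, multiclass support vector machines, and the maximal correlation regression used in [1]. However large $d_k$ is, node $k$ affects the decision only through the $M-1$ *effective features* $(g_k(i)-g_k(1))^{\mathrm T}f_k$. For $M\ge3$, our results give the following conclusions, for every training loss and every rule for fusing the means of these features.

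- If some $|\mathcal X_k|>M$, they fail to attain $\bar E^*$ on almost every instance.
- Under the uniform prior, their worst-case fraction of $\bar E^*$ is at most $(M-1)/N=2/M$.
- Their worst-case fraction of $E^*$ is zero.

Training each pair separately with the loss (3) avoids all three losses.

**Proposition 2:** Suppose that $E^*>0$. Let each node send the means of its summands of the $N$ minimizers $h_{ij}$ of (3). Declare $i$ if the received mean of $h_{ij}$ is positive for every $j\ne i$, and decide arbitrarily if there is no such $i$. These features attain $\bar E^*$, and this rule attains $E^*$.

*Proof:* The first claim follows from Lemma 2(3). By Lemma 2(1) and Markov's inequality, for every $\delta>0$,

$$\mathbb P_i\big\{\mathbb E_{\hat P}[h_{ij}]\le\delta\big\}\le e^{ns_{ij}\delta}\big(\mathbb E_{P_i}[e^{-s_{ij}h_{ij}}]\big)^n\le e^{-n(E_{ij}^*-\delta)}.\tag{10}$$

The noise exceeds $\delta$ in absolute value with probability $e^{-\Omega(n^2)}$. Take a union bound over $j$ and let $\delta\to0$. ∎

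## V. Generalization to Interactive Settings

Now let the central machine request features in $r$ rounds, with *budget* $(d^{(1)},\dots,d^{(r)})$. In round $t$ it chooses features $f_k^{(t)}:\mathcal X_k\to[-1,1]^{d^{(t)}}$ for every node, as measurable functions of $n$ and of everything received earlier. The nodes return the means over the same $n$ samples, with fresh noise as in Section II.

For $1\le a\le m$, let $\tau(m,a)$ be the number of edges in a disjoint union of $a$ cliques whose sizes sum to $m$ and differ by at most one. Turán's theorem [19] states that every graph on $m$ vertices with independence number at most $a$ has at least $\tau(m,a)$ edges. Call a budget *admissible* if there are integers

$$M=m_0\ge m_1\ge\dots\ge m_r=1\quad\text{with}\quad d^{(t)}\ge\tau(m_{t-1},m_t)\ \text{ for all }t.$$

**Theorem 3:** An admissible budget attains the exponent $E^*$ on every instance. For any other budget and every $\eta>0$, there is an instance with $E^*\ge1/(4N)$ on which every scheme has error probability at least $e^{-n\eta-o(n)}$.

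*Proof:* Let the budget be admissible. We may assume that $E^*>0$. In round $t$, split the $m_{t-1}$ remaining hypotheses into $m_t$ nearly equal groups. Request the summands of $h_{ij}$, suitably scaled, for each pair within a group. From each group, keep the member that wins all its comparisons, or any member if there is none. The true hypothesis $i$ can be discarded only if the event in (10) occurs for some $j$, or some comparison has noise exceeding $\delta$ in absolute value. The exponent is therefore at least $E^*$.

For an inadmissible budget, put $m_0=M$, and let $m_t$ be the least $a$ with $\tau(m_{t-1},a)\le d^{(t)}$. Then $m_r\ge2$. Let $\rho_t=\frac12(4N)^{-t}$, and take the instance of Lemma 3 with $\gamma=\rho_r$.

Fix a scheme, $n$, and a transcript $y=(y_1,\dots,y_r)$. We construct sets $S_t$ of size $m_t$ and affine maps $Z_t:V_{S_t}(\rho_t)\to V_{[M]}(\frac12)$ that depend only on $y_1,\dots,y_{t-1}$. Start with $S_0=[M]$ and the identity map $Z_0$. In round $t$, apply Lemma 4 to

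$$\Gamma(w)=\mathbb E_{R_{Z_{t-1}(w)}}\big[f_1^{(t)}\big],\qquad w\in V_{S_{t-1}}(\rho_{t-1}).$$

By Turán's theorem and the definition of $m_t$, the resulting graph has an independent set $S_t$ of size $m_t$. With the associated map $\zeta_t$, set $Z_t=Z_{t-1}\circ\zeta_t$. Breaking ties in a fixed order makes these choices measurable.

At the marginals $(R_z,R_0,U,\dots,U)$, the noiseless answers of all nodes in round $t$ are the same for every $z$ in the image of $Z_t$. Call their common value $v_t(y_1,\dots,y_{t-1})$. The images are nested, so every $z$ in the image of $Z_r$ gives all the answers $v_1,\dots,v_r$.

For $i\in S_r$, choose $w\in V_{S_r}(\rho_r)$ with $w_{ij}=\rho_r$ for all $j\in S_r\setminus\{i\}$. Then $z=Z_r(w)$ has $z_{ij}\ge\gamma$ for every $j\ne i$. Indeed, coordinates with $j\in S_r$ are preserved. For $j\in S_{t-1}\setminus S_t$, the map $\zeta_t$ makes the coordinate at least $\rho_t$, and $\zeta_{t-1},\dots,\zeta_1$ preserve it. By (9) and (2), there is a joint type of $P_i$-probability at least $e^{-n\eta-o(n)}$ whose noiseless answers to the features requested along $y$ are within $|\mathcal X|/n$ of $v_1,\dots,v_r$.

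Let $d=K\sum_td^{(t)}$, and consider the set

$$\mathcal C_n=\big\{y:\ \|y_t-v_t(y_1,\dots,y_{t-1})\|_\infty\le1/n\ \text{ for all }t\big\}.$$

By Fubini's theorem, its volume is $(2/n)^d$. Given the joint type, the density of the transcript is a product of $d$ Gaussian factors. So for $y\in\mathcal C_n$ and $i\in S_r(y)$, the density of $y$ under hypothesis $i$ is at least $n^de^{-n\eta-o(n)}$, uniformly in $y$. Since $|S_r(y)|\ge2$, the decision at $y$ is wrong for at least one such $i$. Integrating over $\mathcal C_n$ proves the bound. ∎

The consequences follow from the usual arithmetic of parallel maximum finding [14], [15].

*Corollary 1:* Let $C=M^{1+1/(2^r-1)}$. In $r$ rounds, $\lfloor2C\rfloor$ features per node and round attain $E^*$ on every instance. Guaranteeing any positive fraction of $E^*$ requires at least $(C-M)/2$ features in some round, and at least $M-1$ in total. A total of $M-1$ suffices in $\lceil\log_2M\rceil$ rounds.

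*Proof:* We have $m(m-a)/(2a)\le\tau(m,a)\le m^2/(2a)$. The choice $m_t=\lceil C(M/C)^{2^t}\rceil$ has $m_0=M$, $m_r=1$ and $\tau(m_{t-1},m_t)\le2C$.

Conversely, for an admissible budget put $C'=2\max_td^{(t)}+M$. The lower estimate on $\tau$ gives $m_t/C'\ge(m_{t-1}/C')^2$. Hence $1/C'\ge(M/C')^{2^r}$, which means $C'\ge C$. Finally, $\tau(m,a)\ge m-a$, with equality when $a\ge m/2$. This gives both statements about the total. ∎

In particular, $\log_2\log_2M+O(1)$ rounds are necessary and sufficient to attain $E^*$ on every instance with $O(M)$ features per node in each round.

## References

[1] X. Xu and S.-L. Huang, "An information theoretic framework for distributed learning algorithms," in *Proc. IEEE ISIT*, 2021.

[2] T. S. Han and K. Kobayashi, "Exponential-type error probabilities for multiterminal hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[3] S. Watanabe, "Neyman–Pearson test for zero-rate multiterminal hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, no. 7, 2018; arXiv:1611.08175.

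[4] X. Tong, X. Xu, and S.-L. Huang, "On the optimal error exponent of type-based distributed hypothesis testing," *Entropy*, vol. 25, art. 1434, 2023.

[5] S.-L. Huang, A. Makur, G. W. Wornell, and L. Zheng, "On universal features for high-dimensional learning and inference," arXiv:1911.09105, 2019.

[6] X. Yuan, D. Tang, and S.-L. Huang, "Universal distributed feature extraction complementary to side information via H-score," arXiv:2610.16707, 2026.

[7] D. Huang and S. Meyn, "Feature extraction for universal hypothesis testing via rank-constrained optimization," arXiv:1001.3090, 2010.

[8] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, no. 2, 1980.

[9] Z.-Q. Luo and J. N. Tsitsiklis, "Data fusion with minimal communication," *IEEE Trans. Inf. Theory*, vol. 40, no. 5, 1994.

[10] A. S. Bandeira, D. G. Mixon, and B. Recht, "Compressive classification and the rare eclipse problem," arXiv:1404.3203, 2014.

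[11] A. Daniely, S. Sabato, and S. Shalev-Shwartz, "Multiclass learning approaches: A theoretical comparison with implications," arXiv:1205.6432, 2012.

[12] G. Lebanon and J. Lafferty, "Boosting and maximum likelihood for exponential models," in *Proc. NIPS*, 2001.

[13] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[14] L. G. Valiant, "Parallelism in comparison problems," *SIAM J. Comput.*, vol. 4, no. 3, 1975.

[15] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, and H. Zhang, "Locally private hypothesis selection," arXiv:2002.09465, 2020.

[16] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, no. 1, 2008.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[18] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

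[19] P. Turán, "On an extremal problem in graph theory" (in Hungarian), *Mat. Fiz. Lapok*, vol. 48, 1941.
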